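\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amsthm,amssymb,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\title{\bf Learning Markov Games against Many Hidden Deterministic Policies:\\
Quasi-Polynomial Exploitation and the $K/\log K$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
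A player in a Markov game usually sees her opponent's actions but not the policies behind them. In this setting, known bounds for competing with the best policy in hindsight are exponential in the horizon $H$ or in the number $L$ of policies the opponent uses. Liu, Wang and Jin proved an exponential lower bound already for $L=H$ Markov policies. We show that for deterministic Markov policies this barrier appears only at vanishing accuracy.

We give an algorithm whose average regret against all history-dependent policies is at most $\eps$ after $\exp(\mathrm{polylog}(SABHL/\eps)/\eps)$ episodes, where $S,A,B$ count states and actions. The game may be stochastic and unknown. The $L$ policies are unknown, need not be separated, and may be switched adaptively. At constant accuracy the bound is quasi-polynomial in every parameter. Lower bounds show that a quasi-polynomial is necessary and that the exponent $1/\eps$ is optimal up to logarithms. In particular, the minimax regret over $K$ episodes is $K/\log K$, up to factors polylogarithmic in $SABHL$, for all $K\le 2^{\min\{L,H/2\}-3}$.
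\end{abstract}

\section{Introduction}

An equilibrium strategy protects a player from strong opponents, but it may gain nothing from weak ones. To profit from their errors, the player should do as well as the best policy chosen with knowledge of how the opponent actually played. Liu, Wang and Jin \cite{LWJ} studied this goal in Markov games. Their algorithms require the opponent to disclose her whole policy after every episode. For the \emph{standard setting}, where only actions are seen, their results are negative. In particular, an opponent who draws from $H$ unknown Markov policies can force regret $\Omega(\min\{K,2^H\}/H)$.

This bound rests on a latent MDP of Kwon et al.\ \cite{K21} with deterministic transitions. Later work \cite{K24} showed that a fixed mixture of $L$ MDPs can be learned from a number of episodes that is a polynomial of degree $\Theta(L)$. Together, these results suggest that exploitation is out of reach once the opponent has more than a few policies.

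However, the lower bound costs the learner only $1/H$ per episode. It does not say whether an opponent can hide a weakness of constant size. We therefore ask:
\begin{center}
\textbf{Can a learner who sees only actions find every large weakness of an opponent with many policies?}
\end{center}
For deterministic Markov policies the answer is yes, after quasi-polynomially many episodes. Throughout, the total reward of an episode lies in $[0,1]$.

\paragraph{Statistical efficiency.}
Our algorithm, \textsf{Test-Hedge}, reaches average regret $\eps$ after $\exp(\tilde O(1/\eps))$ episodes (Theorem~\ref{thm:main}). Here $\tilde O$ hides only powers of $\log(SABHL/\eps)$. At constant accuracy, this replaces the exponent $L$ by a polylogarithm. It also covers adaptive opponents, and policies that randomize at polylogarithmically many steps of each episode (Corollary~\ref{cor:rand}).

\paragraph{Short tests.}
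The main step is a structural theorem (Theorem~\ref{thm:tests}). If two mixtures of $L$ deterministic policies look the same under a list of $\exp(\tilde O(1/\eps))$ test policies, then they are $\eps$-close under \emph{every} policy. The list can be built from a prior over the opponent's policies, so the learner can run it.

\paragraph{Statistical hardness.}
Adapting constructions from \cite{K21,Tian}, we show that $2^{\Omega(1/\eps)}$ episodes are necessary, and that $A^{\Omega(\log L)}$ are necessary at constant accuracy (Theorem~\ref{thm:lower}). This determines the minimax regret up to polylogarithmic factors over an exponentially long range of $K$ (Corollary~\ref{cor:rate}).

\medskip
Table~\ref{tab} summarizes the results. They are statistical: the algorithm takes exponential time. Policies that randomize privately at every step are not covered.

\begin{table}[t]
\centering\small
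\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}
\hline
& \textbf{Opponent's $L$ policies} & \textbf{Feedback} & \textbf{Episodes for accuracy $\eps$}\\ \hline\hline
\cite{LWJ} & general, adaptive & revealed policy & $\poly(S,A,B,H,L,1/\eps)$\\ \hline
\cite{LWJ} & Markov, i.i.d., $L=H$ & actions & $2^{\Omega(H)}$ at $\eps=\Theta(1/H)$\\ \hline
\cite{K24} & Markov, i.i.d. & actions & $\poly(S,A,B,H,L)^{L}\,\poly(1/\eps)$\\ \hline
Theorem~\ref{thm:main} & deterministic Markov, adaptive & actions & $\exp(\tilde O(1/\eps))$\\ \hline
Theorem~\ref{thm:lower} & deterministic Markov, i.i.d. & actions & $2^{\Omega(1/\eps)}$ and $A^{\Omega(\log L)}$\\ \hline
\end{tabular}
\caption{Upper and lower bounds for competing with the best policy in hindsight. The two bounds in the last row assume $\min\{L,H\}\ge1/\eps$ and $H>2\log_2L$, respectively.}
\label{tab}
\end{table}

\section{Related Work}

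\paragraph{Markov games with adversarial opponents.}
Competing with the Nash value is possible with polynomially many episodes \cite{Rmax,Tian}. Recent work attains $\sqrt K$ regret against the stronger empirical Nash value \cite{LLZR,LLRZ}. Both benchmarks can be far below the value of the best policy in hindsight. For that benchmark, Tian et al.\ \cite{Tian} prove hardness using exponentially many opponent policies, and \cite{LWJ} prove it with $H$ policies and observed actions. If the adversary affects only $\Lambda$ fixed steps, regret exponential only in $\Lambda$ is attainable \cite{SLM}.

\paragraph{Latent MDPs.}
An opponent who draws Markov policies i.i.d.\ induces a latent MDP. The closest upper bound is that of Kwon et al.\ \cite{K24}, who explore with policies spliced at up to $2L-1$ checkpoints. We borrow the idea of splicing, and show that $\tilde O(1/\eps)$ checkpoints suffice in our setting. Other bounds assume shared transitions \cite{K23} or separated components \cite{CDGR}.

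\paragraph{Techniques.}
Chen and Moitra \cite{CM} show that moments of order $O(\log L)$ determine a mixture of $L$ subcubes. No exact statement of this kind holds when the components react to the learner, by \cite{K21}. Our approximate version uses the halving algorithm \cite{Lit} and the probabilistic polynomial for AND \cite{VV,ABFR}. The passage from tests to regret uses standard tools: exponential weights, minimum-distance estimation \cite{Yat}, and the known-state device of \cite{Rmax}. Keeping weights on the adversary's possible constraint sets follows Chen and Rakhlin \cite{CR}.

\section{Preliminaries}

We consider an episodic Markov game with horizon $H$, $S$ states, $A$ actions for the learner and $B$ actions for the opponent. Play starts in a fixed state $s_1$. At step $h$ the players choose $a_h,b_h$ simultaneously, the learner receives $r_h(s_h,a_h,b_h)\ge0$, and $s_{h+1}\sim\P_h(\cdot\mid s_h,a_h,b_h)$. The learner observes the states and both players' actions. As in \cite{LWJ}, $r$ is known and $\P$ is unknown. We assume that the total reward of an episode is at most $1$; rewards in $[0,1]$ per step are covered by dividing by $H$. The payoff of a trajectory is $R=\min\{1,\sum_hr_h\}$.

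\paragraph{Policies and populations.}
A \emph{general policy} of the learner maps the history of the episode to a distribution over actions. A \emph{deterministic Markov policy} $\nu$ of the opponent assigns an action $\nu_h(s)$ to each pair $(h,s)$. A \emph{population} $w$ is a distribution over such policies; it is played by privately drawing $\nu\sim w$ at the start of the episode. It is \emph{$L$-sparse} if its support has at most $L$ elements. We write $\cD^\mu_w$ for the law of the trajectory when $\mu$ plays against $w$, and $V(\mu,w)$ for its expected payoff.

\paragraph{Learning objective.}
In episode $k$ the learner chooses $\mu^k$ and the opponent simultaneously chooses a population $w^k$, possibly a single policy. Both choices may depend on all earlier episodes. The only restriction is that all $w^k$ are supported on a set $\Psi^\star$ with $|\Psi^\star|\le L$. The learner knows $L$ but not $\Psi^\star$.

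\begin{definition}[Regret]
$\Reg(K)=\max_\mu\sum_{k=1}^K\big(V(\mu,w^k)-V(\mu^k,w^k)\big)$, where $\mu$ ranges over all general policies.
\end{definition}

For $\eps\in(0,1/2]$ and a sufficiently large absolute constant $c$, we put
\[
\lambda=\log(2L/\eps),\qquad \iota=\log(2SABH/\eps),\qquad Q=\exp(c\lambda^2\iota^6/\eps).
\]

\section{Results for the Standard Setting}\label{sec:upper}

\subsection{Short tests determine a sparse population}

The following theorem holds in any game with a given transition kernel.

\begin{theorem}\label{thm:tests}
Let $p$ be a distribution over nonempty sets of at most $L$ deterministic Markov policies. There is a list $\cT(\P,p)$ of at most $Q$ general policies with the following property. Let $\Psi'$ be a random set whose law is at most $2p$ pointwise, and let $w'$ be a random population supported on $\Psi'$. Then for every $L$-sparse population $w$ and every general policy $\mu$,
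\[
\E\,\TV(\cD^\mu_w,\cD^\mu_{w'})\le 6\eps+Q\cdot\E\max_{\psi\in\cT(\P,p)}\TV(\cD^\psi_w,\cD^\psi_{w'}).
\]
\end{theorem}

When $p$ is a point mass, this compares two fixed populations. The general form is what a learner needs, because the tests then depend only on her prior. Each test follows a script with $\tilde O(1/\eps)$ instructions.

The proof, in Appendix~\ref{app:tests}, has three steps. First, we replace a sparse random family of intervals of a trajectory by \emph{detours} with the same endpoints, which the learner knows how to produce. A halving argument shows that each opponent policy conflicts with only logarithmically many of them.

Second, a policy that passes the sampled detours would also pass nearly all the unsampled ones. A low-degree interpolation formula then expresses the modified trajectory through paths with few pieces, exactly on all $2L$ policies involved.

Third, a detour can hide a disagreement with the original trajectory. We bound this error by the sampling rate times logarithmic factors. A sampling rate of about $\eps$ therefore suffices, and it leads to scripts of length about $1/\eps$.

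\subsection{No-regret learning}

\paragraph{Algorithm.}
Let $\beta=\eps/Q$. Let $\cW$ be the set of $L$-sparse populations whose weights are multiples of $1/\lceil L/\beta\rceil$. Let $\Phi$ contain one best response for each $w\in\cW$ and each kernel whose entries are multiples of $1/\lceil SH/\eps\rceil$. A \emph{hypothesis} is a pair $(\Psi,\mu)$, where $\Psi$ is a nonempty set of at most $L$ deterministic Markov policies and $\mu\in\Phi$. Algorithm~\ref{alg} runs exponential weights on the set $\cH$ of hypotheses, in batches of $n=\lceil Q^8\log(K/\delta)\rceil$ episodes.
\begin{itemize}
\item \textbf{Truncated model.} A tuple $(h,s,a,b)$ is \emph{known} if it was visited $n$ times before the current batch. The kernel $\widehat\P$ uses the empirical law of the first $n$ visits on known tuples. It sends all other tuples to a new absorbing state $\dagger$, where every opponent policy plays one fixed action. Trajectories that reach $\dagger$ have payoff $1$. Laws and values in this game are written $\widehat\cD$ and $\widehat V$. A real trajectory is truncated by moving to $\dagger$ after its first unknown tuple and simulating the rest.
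\item \textbf{Testing.} For a test $\psi$, consider all events $E=\{\tau:\widehat\cD^\psi_w(\tau)>\widehat\cD^\psi_{w'}(\tau)\}$ with $w,w'\in\cW$. Let $\hat f(\psi,E)$ be $|\cT|/(\eps n)$ times the number of episodes in the batch that ran test $\psi$ and whose truncated trajectory lies in $E$. A population $w\in\cW$ \emph{fits} if $|\hat f(\psi,E)-\widehat\cD^\psi_w(E)|\le3\beta$ for all these pairs $(\psi,E)$.
\end{itemize}

\begin{algorithm}[h]
\caption{\textsf{Test-Hedge}}\label{alg}
\begin{algorithmic}[1]
\STATE give every hypothesis in $\cH$ weight $1$
\FOR{batch $t=1,2,\ldots$}
\STATE let $p_t$ be the normalized weights (if all are zero, play arbitrarily from now on)
\STATE form $\widehat\P$ and $\cT=\cT(\widehat\P,p)$, where $p$ is the law of $\Psi$ under $p_t$
\FOR{each of the $n$ episodes}
\STATE with probability $\eps$ run a uniform test from $\cT$; otherwise draw $(\Psi,\mu)\sim p_t$ and play $\mu$
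\ENDFOR
\FOR{each $(\Psi,\mu)\in\cH$}
\STATE $g_t(\Psi,\mu)\leftarrow\max\{\widehat V(\mu,w): w\text{ fits and is supported on }\Psi\}$, with $\max\emptyset=-\infty$
\STATE multiply the weight of $(\Psi,\mu)$ by $\exp(\eps\, g_t(\Psi,\mu))$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Theoretical guarantee.}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\eps,\delta\in(0,1/2]$, and run Algorithm~\ref{alg} with $\eps/35$ in place of $\eps$. Against any adaptive opponent with $|\Psi^\star|\le L$, with probability at least $1-\delta$,
\[
\Reg(K)\le\eps K+\exp\!\Big(O\big(\lambda^2\iota^6/\eps\big)\Big)\log(K/\delta).
\]
\end{theorem}

The number of policies enters only through $\log^2L$. For example, if $S,A,B\le\poly(H)$ and $\eps$ is constant, the bound is $2^{o(H)}$ even when $L=\exp(H^{0.49})$. The proof is in Appendix~\ref{app:main}.

A public random signal can be added to the state, so the theorem covers opponents who randomize publicly. It also tolerates some private randomization. Call a Markov policy \emph{$\Lambda$-randomizing} if every trajectory it can produce contains at most $\Lambda$ steps at which its action is random.

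\begin{corollary}\label{cor:rand}
If the opponent switches adaptively among $L$ unknown $\Lambda$-randomizing Markov policies, then Theorem~\ref{thm:main} holds with $L$ replaced by $L(SBH+1)^\Lambda$.
\end{corollary}

\section{Statistical Hardness}\label{sec:lower}

Part (i) below is a variant of the construction in \cite{K21}, and part (ii) adapts the one in \cite{Tian}. We include short proofs in Appendix~\ref{app:lower} to confirm that deterministic policies with observed actions suffice.

\begin{theorem}\label{thm:lower}
Let $A\ge2$, $n\ge1$ and $K\le A^n/2$. There are known games with $B=2$ and $H=2n+1$ in which, for every algorithm, some opponent who draws uniformly from $L$ deterministic Markov policies forces
\begin{enumerate}
\item[(i)] $\E\,\Reg(K)\ge K/(2n+2)$, with $S=A+2$ and $L=n+1$;
\item[(ii)] $\E\,\Reg(K)\ge K/2$, with $S=2A+2$ and $L=2^n$.
\end{enumerate}
\end{theorem}

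Part (ii) rules out a polynomial bound at constant accuracy. Part (i) and Theorem~\ref{thm:main} together give the minimax rate.

\begin{corollary}\label{cor:rate}
Let $S\ge4$, $A,B\ge2$ and $2\le K\le2^{\min\{L,H/2\}-3}$. The minimax expected regret against opponents with $L$ deterministic Markov policies lies between
\[
\Omega\Big(\frac{K}{\log K}\Big)\qquad\text{and}\qquad O\Big(\frac{K\log^8(SABHL)}{\log K}\Big).
\]
\end{corollary}

\section{Conclusion}

An opponent with polynomially many deterministic Markov policies can conceal a weakness of size $\eps$ for at most $\exp(\tilde O(1/\eps))$ episodes, and this is tight up to logarithmic factors in the exponent. Large weaknesses can therefore be exploited without access to her policies. The main remaining question is whether the same holds for policies that randomize at every step. Our interpolation step uses the fact that a policy either allows a path or does not, and it does not extend to that case.

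\appendix

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Theorem~\ref{thm:tests}}\label{app:tests}

By adding idle steps, assume that $H=2^d$ with $d\ge1$. An \emph{interval} always means a dyadic subinterval of $\{1,\ldots,H\}$. Put $N=SABH$ and
\begin{gather*}
J=\lceil\log_{3/2}(L/\eps)\rceil+1,\qquad
\eta=\frac{\eps}{4d(2J+1)},\qquad
\zeta=\frac{\eps}{3HS},\qquad
m=\Big\lceil\frac1\eta\log\frac{(4H)^J(2Ld+1)}{\eps}\Big\rceil,\\
D=\lceil6d(m+\log2L)\rceil,\qquad
M=1+d^2D+d(2J+m)+J,\qquad
\Gamma=2^J(H+1)^{dD}.
\end{gather*}
Then $m=O(\lambda^2d^2/\eps)$ and $M=O(\lambda^2d^5/\eps)$. Hence, for large $c$,
\begin{equation}\label{eq:Q}
Q\ge2L\Gamma\,(13N^2/\zeta)^M.
\end{equation}

\subsubsection*{The tests}

A \emph{node} is a pair $(h,s)$, an \emph{edge} is a tuple $e=(h,s,a,b,s')$, and a \emph{path} is a sequence of consecutive edges. Write $\P(e)=\P_h(s'\mid s,a,b)$. Put $\nu[\sigma]=1$ if $b=\nu_h(s)$ on every edge of $\sigma$, and $\nu[\sigma]=0$ otherwise. In the first case we say that $\nu$ \emph{allows} $\sigma$. For a function $F$ of policies, let $w(F)=\sum_\nu w(\nu)F(\nu)$, and let $w[\sigma]=\sum_\nu w(\nu)\nu[\sigma]$.

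For a learner policy $\psi$ started at the first node of $\sigma$, let $\kappa^\psi(\sigma)$ be the product of the learner's action probabilities and the transition probabilities along $\sigma$. Thus a trajectory drawn from $\cD^\psi_w$ begins with $\sigma$ with probability $\kappa^\psi(\sigma)w[\sigma]$.

For a set $U$ of deterministic Markov policies, let $\rho(U)=\E_{\Psi\sim p}|\Psi\cap U|$. This is a measure with total mass in $[1,L]$. When $\rho(U)>0$, consider the $\rho$-fraction of $U$ that disallows a path. The path is \emph{popular} for $U$ if this fraction is at most $1/3$, and \emph{balanced} if it lies in $(1/3,2/3]$. These are its two possible \emph{types}.

A \emph{key} $(U,z,z',\theta)$ consists of such a set $U$, two nodes and a type. Let
\[
q(U,z,z',\theta)=\max_\psi\sum_{\sigma}\kappa^\psi(\sigma),
\]
where $\sigma$ ranges over the paths from $z$ to $z'$ of type $\theta$ for $U$. The key is \emph{available} if $q\ge\zeta$. Its \emph{guide} is then a fixed maximizer $\psi$, and its \emph{detour law} gives each of these paths probability $\kappa^\psi(\sigma)/q$.

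A \emph{script} is a sequence of at most $M$ instructions. Each names an edge with $\P(e)\ge\zeta$ or a triple $(z,z',\theta)$, together with one of four modes:
\begin{center}
walk;\qquad walk and keep $1$;\qquad walk and keep $0$;\qquad imagine and keep $0$ (triples only).
\end{center}
The walked objects must be consecutive and start at $(1,s_1)$. Different triples must span different sets of steps.

The test of a script maintains a set $U$, initially all deterministic Markov policies. To walk an edge, it plays the edge's action $a$. To walk a triple, it follows the guide of $(U,z,z',\theta)$. To imagine a triple, it privately draws a path from the detour law of that key. ``Keep $x$'' replaces $U$ by $\{\nu\in U:\nu[\sigma]=x\}$, where $\sigma$ is the path just walked or imagined. The test switches to a fixed action when the script ends, a key is unavailable, or a walk does not match its instruction. Averaging over the private draws makes it a general policy.

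Let $\cT(\P,p)$ list these tests. There are at most $N^2$ edges and $2N^2$ triples, so $|\cT|\le(13N^2)^M\le Q$.

For the analysis, draw a \emph{table} containing one independent sample from the detour law of each available key. Run a script $\pi$ using the named edges and the table entries. If all its keys are available, this gives a walked path $\sigma(\pi)$. Summing over these scripts, define
\[
\Delta=\sum_\pi\big|w[\sigma(\pi)]-w'[\sigma(\pi)]\big|.
\]

\begin{lemma}\label{lem:table}
If the table is independent of $w'$, then $L\Gamma\,\E\Delta\le Q\,\E\max_{\psi\in\cT}\TV(\cD^\psi_w,\cD^\psi_{w'})$.
\end{lemma}
\begin{proof}
Fix a script $\pi$ with test $\psi$. Its keys are distinct, so each table entry it reads is a fresh sample. A walked detour has probability at most $1/\zeta$ times its $\kappa$-weight under its guide. A named edge satisfies $1\le\P(e)/\zeta$. Imagined detours have the same law in the table and in the test. Multiplying these factors and summing over the imagined detours gives $\Pr(\sigma(\pi)=\sigma)\le\zeta^{-M}\kappa^\psi(\sigma)$. So, given $w'$, the expected contribution of $\pi$ to $\Delta$ is at most $2\zeta^{-M}\TV(\cD^\psi_w,\cD^\psi_{w'})$. Sum over scripts and use \eqref{eq:Q}.
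\end{proof}

\subsubsection*{The scan}

Fix $w$ and $\mu$, and let $\Psi$ be the support of $w$. Draw the following, independently of each other and of $(\Psi',w')$:
\begin{itemize}
\item the table;
\item a \emph{mark} on each interval of length at least $2$, independently with probability $\eta$;
\item a seed $\omega$, containing an independent draw of $\mu$'s action at every history, and of the next state after every history and action pair.
\end{itemize}
Given $\omega$, each deterministic policy $\nu$ produces one trajectory $\tau(\nu)$, whose law is $\cD^\mu_\nu$. We write $e_h$ for its edges and $\tau_I$ for its part on an interval $I$.

The \emph{scan} of $\nu\in\Psi$ asks $\nu$ a sequence of questions. It maintains a set $U$, initially all policies. It processes the intervals in post-order: left half, right half, then the interval itself.
\begin{itemize}
\item \textbf{A single step $h$.} The question is the opponent's action, and the answer determines $e_h$. The \emph{default} answer is the most common action among the members of $\Psi$ that allow the path so far, with ties broken in a fixed way. Any other answer is a \emph{mistake}. If $\P(e_h)<\zeta$, the scan aborts. If $e_h$ is not popular for $U$, the scan \emph{updates} $U$ to $\{\nu'\in U:\nu'[e_h]=1\}$.
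\item \textbf{A longer interval $I$.} It is \emph{eligible} if no mistake or update occurred strictly inside it and $\tau_I$ is popular or balanced for $U$. In that case $U$, the endpoints of $\tau_I$ and its type form a key. If the key is unavailable, the scan aborts. Otherwise let $\sigma_I$ be its table entry.

An eligible marked interval is a \emph{probe}. Its question has answer $x_I=\nu[\sigma_I]$, and the default answer is $1$. If $\tau_I$ is balanced or $x_I=0$, the probe updates $U$ to $\{\nu'\in U:\nu'[\sigma_I]=x_I\}$.
\end{itemize}
The scan \emph{halts} as soon as $\rho(U)<\eps$. Otherwise it ends after the last interval.

Each update multiplies $\rho(U)$ by at most $2/3$, so there are at most $J$ updates. Each mistake at least halves the number of members of $\Psi$ that allow the path, so there are at most $\log_2L\le J$ mistakes.

The \emph{record} $\xi$ of a scan is its sequence of questions and answers. Let $\cR_0$ be the set of records of the scans that do not abort, so $|\cR_0|\le L$. Put $\chi_\xi(\nu')=1$ if $\nu'$ agrees with $\xi$ on every question, and $\chi_\xi(\nu')=0$ otherwise. Earlier answers determine the next question, and whether the scan ends. Hence distinct records have indicators with disjoint supports.

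\begin{lemma}\label{lem:abort}
The scan of each $\nu\in\Psi$ aborts with probability at most $\eps$.
\end{lemma}
\begin{proof}
At each step, an edge with $\P(e)<\zeta$ occurs with probability at most $S\zeta$. Now fix a longer interval $I$, and condition on the table, the marks and the path before $I$. This fixes the node $z$ and the set $U$ at the start of $I$. If $I$ is eligible, its key uses this same $U$. The continuation of $\mu$ is a policy started at $z$. So $\tau_I$ has type $\theta$ and ends at $z'$ with probability at most $q(U,z,z',\theta)$. An unavailable key therefore occurs with probability at most $2S\zeta$. The total is at most $3HS\zeta=\eps$.
\end{proof}

\subsubsection*{A surrogate for the record}

For $\xi\in\cR_0$ and each processed interval $I$, with halves $I',I''$, define
\[
F_I(\nu')=\begin{cases}
\nu'[e_h]&\text{if }I=\{h\},\\
\nu'[\sigma_I]&\text{if $I$ is a probe with }x_I=1,\\
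F_{I'}(\nu')F_{I''}(\nu')-\nu'[\sigma_I]&\text{if $I$ is a probe with }x_I=0,\\
F_{I'}(\nu')F_{I''}(\nu')&\text{otherwise.}
\end{cases}
\]
Let $F_\xi$ be the product of $F_I$ over the maximal processed intervals. Strictly inside a probe, every answer is the default. So $F_{I'}F_{I''}\in\{0,1\}$ at every probe, and $F_\xi\in\{0,\pm1\}$. By induction, $F_I(\nu')=1$ whenever $\nu'$ agrees with $\xi$ on all questions at or inside $I$. In particular $\chi_\xi=1$ implies $F_\xi=1$, and so $|F_\xi-\chi_\xi|\le1$.

\begin{lemma}\label{lem:surrogate}
For every deterministic Markov policy $\nu'$, we have $\E\sum_{\xi\in\cR_0}|F_\xi(\nu')-\chi_\xi(\nu')|\le\eps$.
\end{lemma}
\begin{proof}
Fix $\omega$ and the table. We count the records with $\chi_\xi(\nu')=0$ and $F_\xi(\nu')\ne0$.

The function $F_\xi$ is the product of $F_I$ over the maximal probes and the steps outside all probes. So $\nu'$ agrees with $\xi$ at those steps. Call a maximal probe \emph{faulty} if $\nu'$ disagrees with $\xi$ strictly inside it. At any other maximal probe, $F_{I'}(\nu')F_{I''}(\nu')=1$, and $F_I(\nu')\neq0$ forces $\nu'[\sigma_I]=x_I$. Thus all disagreements lie at or inside faulty probes, and there is at least one faulty probe.

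Encode $\xi$ by reading its questions in order.
\begin{itemize}
\item If the answer of $\nu'$ is the default, write nothing.
\item If it is not the default and $\xi$ agrees with it, write $\ast$.
\item Otherwise this is the first disagreement inside a faulty probe $I$. Write the pair $(|I|,x_I)$ and skip past the question of $I$.
\end{itemize}
Finally, delete the trailing stars.

In the first case $\xi$ also gives the default, since the question lies either outside all faulty probes or strictly inside one. In the third case, all answers of $\xi$ from the current question until just before that of $I$ are defaults. So $\xi$ can be decoded by rerunning the scan from the code, $\nu'$ and the marks, following $\nu'$ once the code is exhausted.

Each star is a mistake or an update of $\xi$, so there are at most $2J$ stars. Hence at most $\binom{2J+j}{j}(2d)^j$ codes have $j$ pairs.

Fix such a code. The decoder reads the mark of an interval only when it processes that interval. Each pair names an interval that strictly contains the current one and so has not yet been processed. The $j$ named intervals are distinct, and all must be marked for the code to arise. This has probability at most $\eta^j$. The expected number of records is therefore at most
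\[
\sum_{j\ge1}\binom{2J+j}{j}(2d\eta)^j=(1-2d\eta)^{-(2J+1)}-1\le\frac1{1-\eps/2}-1\le\eps.\qedhere
\]
\end{proof}

\subsubsection*{Expressing the surrogate by short scripts}

We first prove the interpolation formula. Its polynomial is the standard one from \cite{VV,ABFR}.

\begin{lemma}\label{lem:cube}
Let $\cI$ be an index set with $|\cI|\le H/2$. Suppose we are given at most $2L$ pairs $(u,v)\in\{0,1\}^\cI\times\{0,1\}^\cI$, where each $u$ has at most $m$ zeros. There are coefficients $c_Y$, indexed by the sets $Y\subseteq\cI$ with $|Y|\le D$, such that $\sum_Y|c_Y|\le(H+1)^D$ and every given pair satisfies
\[
\prod_{I\in\cI}v_I=\sum_Yc_Y\prod_{I\in Y}v_I\prod_{I\notin Y}u_I.
\]
\end{lemma}
\begin{proof}
Both sides are linear in each vector $(u_I,v_I)$. They vanish if one of these vectors is $(0,0)$, and $(0,1)=(1,1)-(1,0)$. So it suffices to prove the identity for a list of at most $2L\cdot2^m$ pairs with $u\equiv1$.

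Choose $i$ uniformly from $\{0,\ldots,d-1\}$, and put each index into a set $Z$ independently with probability $2^{-i}$. Suppose $v$ has $y\ge1$ zeros. When $2^{i-1}<y\le2^i$, exactly one of them lies in $Z$ with probability $y2^{-i}(1-2^{-i})^{y-1}\ge1/6$. So this happens with probability at least $1/(6d)$ overall.

Since $2L\cdot2^me^{-D/(6d)}<1$, there are sets $Z_1,\ldots,Z_D$ such that each listed $v\not\equiv1$ has exactly one zero in some $Z_j$. The polynomial
\[
\prod_{j=1}^D\Big(1-\sum_{I\in Z_j}(1-v_I)\Big)
\]
then equals $\prod_Iv_I$ on the list. Expand it, reduce with $v_I^2=v_I$, and let $c_Y$ be the coefficients. Each factor has coefficient norm at most $H+1$.
\end{proof}

Consider a scan that does not abort. A processed interval $I$ is \emph{clean} if $\tau_I$ is popular and no mistake or update occurred at or inside $I$. Subintervals of clean intervals are clean, and clean intervals of length at least $2$ are eligible. The probes that make no update are exactly the marked clean intervals. An interval is \emph{idle} if it is eligible, balanced and unmarked.

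Expand the difference in $F_I$ at each probe with $x_I=0$. This writes $F_\xi$ as a signed sum of at most $2^J$ \emph{terms}, each of the form $\nu'\mapsto\nu'[\sigma]$. The path $\sigma$ of a term is a concatenation of edges $e_h$ and detours $\sigma_I$, whose intervals we call its \emph{tiles}. An updating probe is \emph{used} in the term if it is a tile. The tiles are the used probes, the maximal marked clean intervals outside them, and the remaining single steps.

The scan is \emph{regular} if the following hold.
\begin{enumerate}
\item[(a)] It has fewer than $m$ idle intervals.
\item[(b)] Take any term, any $\nu'\in\Psi\cup\Psi'$ and any $i\in\{1,\ldots,d\}$. Let $X$ be the set of clean intervals $I$ of length $2^i$ that have $\nu'[\sigma_I]=0$ and are not strictly inside a tile. Then either $|X|<m$ or $X$ contains a marked interval.
\end{enumerate}

\begin{lemma}\label{lem:regular}
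For each $\nu\in\Psi$, the probability that its scan does not abort and is not regular is at most $\eps$.
\end{lemma}
\begin{proof}
Condition on everything except the marks. A \emph{plan} lists the intervals at which updates occur and says which updating probes are used. There are at most $(4H)^J$ plans. A plan that can occur determines the successive sets $U$, the processed intervals, their types and their detours. It also determines which intervals are eligible and which are clean. None of this requires the marks.

Fix a plan. For (a) to fail with this plan, a specified set of at least $m$ intervals must be unmarked. In (b), the set $X$ is determined by the plan and the marks on intervals longer than $2^i$. Given those marks, failure again requires at least $m$ specified intervals to be unmarked. A union bound gives probability at most $(4H)^J(2Ld+1)e^{-\eta m}\le\eps$.
\end{proof}

\begin{lemma}\label{lem:compress}
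If $\xi$ is the record of a regular scan, then $|w(F_\xi)-w'(F_\xi)|\le\Gamma\Delta$.
\end{lemma}
\begin{proof}
Fix a term. It suffices to write it, as a function on $\Psi\cup\Psi'$, as a combination of functions $\nu'\mapsto\nu'[\sigma(\pi)]$ with coefficient norm at most $(H+1)^{dD}$.

\emph{Merging tiles.} We proceed in stages $i=1,\ldots,d$. Before stage $i$, each current path has a tiling that coarsens the original one, and its tiles of length at least $2^i$ are the original ones. For one such path, let $\cI$ be the set of clean intervals of length $2^i$ whose two halves are tiles. To \emph{merge} $I\in\cI$ is to replace these two tiles by $\sigma_I$. For a policy $\nu'$, let $u_I=\nu'[\sigma_I]$, and let $v_I$ indicate that $\nu'$ allows both tiles.

Suppose $\nu'\in\Psi\cup\Psi'$ allows all original tiles of length $2^i$. A marked member of the set $X$ in (b) would be one of these tiles, so $X$ has none, and $|X|<m$. Every $I\in\cI$ with $u_I=0$ belongs to $X$. Apply Lemma~\ref{lem:cube} to all such policies, and multiply by the indicator of allowing the remaining tiles. This expresses the current path through paths in which all but at most $D$ members of $\cI$ are merged.

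For any other policy in $\Psi\cup\Psi'$ both sides vanish, because the original tile it disallows appears in every path. So the identity holds on all of $\Psi\cup\Psi'$. Each stage multiplies the coefficient norm by at most $(H+1)^D$.

\emph{Counting tiles.} In a final path, call an interval \emph{split} if it strictly contains a tile. The number of tiles is at most one more than the number of split intervals.

A clean split interval contains a clean interval whose halves are both tiles. The latter belonged to $\cI$ at its stage and was left unmerged, so there are at most $dD$ of them. Hence there are at most $d^2D$ clean split intervals.

An unprocessed split interval contains the last processed step. Now take a processed interval that is not clean and contains no mistake or update. It contains a minimal interval $I$ for which $\tau_I$ is not popular. This $I$ is not a single step, since that would have caused an update. Its halves are popular, so $\tau_I$ is balanced and $I$ is eligible. It made no update, so it is idle.

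Thus every split interval that is not clean contains a mistake, an update, an idle interval or the last processed step. By (a) there are at most $2J+m$ such objects, and so at most $d(2J+m)$ such intervals. In total there are at most $M-J$ tiles.

\emph{Writing the script.} Walk the tiles in order, naming each edge, and naming each detour by its endpoints and type. Updating steps and used probes are never merged; attach the corresponding ``keep'' to them. After the last tile inside each unused updating probe, imagine its detour and keep $0$.

This script has at most $M$ instructions, and its triples span distinct intervals. It makes the same updates as the scan, in the same order. No update occurs strictly inside the interval of a detour. So the script reads each detour with the same key as the scan did, and its walked path is the final path.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tests}]
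Let $\cR\subseteq\cR_0$ be the records of the regular scans. Lemmas~\ref{lem:abort} and~\ref{lem:regular} give $\E\sum_{\xi\in\cR}w(\chi_\xi)\ge1-2\eps$. Average Lemma~\ref{lem:surrogate} over $w$ and over the independent population $w'$. Combining this with Lemma~\ref{lem:compress} gives
\[
\E\sum_{\xi\in\cR}|w(\chi_\xi)-w'(\chi_\xi)|\le2\eps+L\Gamma\,\E\Delta.
\]
Therefore
\begin{equation}\label{eq:overlap}
\E\sum_{\xi\in\cR}\min\{w(\chi_\xi),w'(\chi_\xi)\}\ge1-4\eps-L\Gamma\,\E\Delta.
\end{equation}
Suppose a record $\xi\in\cR_0$ halts with the set $U$. Then $w'(\chi_\xi)>0$ requires $\Psi'\cap U\ne\emptyset$. The scans do not depend on $\Psi'$, so this has conditional probability at most $2\rho(U)<2\eps$. Since $\sum_\xi w(\chi_\xi)\le1$, halted records contribute at most $2\eps$ to \eqref{eq:overlap}.

Every other record specifies a full trajectory $\tau$, and $\chi_\xi(\nu)=1$ implies $\tau(\nu)=\tau$. The indicators have disjoint supports. So the sum over these records is at most the overlap between the laws of $\tau(\nu)$ under $\nu\sim w$ and $\nu\sim w'$, given $\omega$. Averaging over $\omega$ cannot increase total variation. Hence $\E\,\TV(\cD^\mu_w,\cD^\mu_{w'})\le6\eps+L\Gamma\,\E\Delta$, and Lemma~\ref{lem:table} finishes the proof.
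\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We analyze Algorithm~\ref{alg} with parameter $\eps$ and prove the bound $35\eps K+Q^{O(1)}\log(K/\delta)$. The extra state $\dagger$ only affects the constant $c$. For large $c$, each of $N$, $L$, $\eps^{-4}$, $\log|\cW|$ and $\log|\cH|$ is at most $Q$. An incomplete last batch costs at most $n$, so assume $K=nT$.

Let $\bar w_t$ be the average of $w^k$ over batch $t$. Let $w_t\in\cW$ be a rounding of $\bar w_t$ that is supported on $\Psi^\star$ and within total variation $\beta$ of it. Write $\overline\cD$ and $\overline V$ for the truncated game of the batch with the \emph{true} kernel on known tuples. Truncation only raises payoffs, so $\overline V\ge V$.

\paragraph{Concentration.}
The empirical law of a known tuple is further than $\beta/H$ from the truth in total variation with probability at most $2^Se^{-2n\beta^2/H^2}$. The pairs $(\psi,E)$ are fixed at the start of a batch, and there are at most $Qe^{2Q}$ of them. The choice to run a test is independent of $w^k$ given the past. So $\hat f(\psi,E)-\overline\cD^\psi_{\bar w_t}(E)$ is an average of $n$ martingale differences bounded by $Q/\eps$.

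By Azuma's inequality and the choice of $n$, with probability at least $1-\delta/2$ every batch satisfies
\[
\TV(\widehat\cD^\mu_w,\overline\cD^\mu_w)\le\beta\ \text{ for all }\mu,w,
\qquad
|\hat f(\psi,E)-\overline\cD^\psi_{\bar w_t}(E)|\le\beta\ \text{ for all }(\psi,E).
\]
Assume this event. Then $w_t$ fits, so for every $\mu\in\Phi$,
\begin{equation}\label{eq:opt}
g_t(\Psi^\star,\mu)\ge\widehat V(\mu,w_t)\ge V(\mu,\bar w_t)-2\eps.
\end{equation}
By the choice of the events $E$, any two fitting populations are within total variation $6\beta$ under every test in the game $\widehat\P$.

\paragraph{Growth of the weights.}
Let $W_t$ be the total weight before batch $t$, and let $v_t=\E_{(\Psi,\mu)\sim p_t}\overline V(\mu,\bar w_t)$. We claim that
\begin{equation}\label{eq:pot}
W_{t+1}/W_t\le1+\eps(v_t+27\eps).
\end{equation}
Let $G$ be the set of hypotheses with $g_t>-\infty$. If $p_t(G)<1/2$, the ratio is at most $e^\eps/2<1$.

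Otherwise, draw a hypothesis from $p_t$ conditioned on $G$. Let $\Psi'$ be its set, and let $w'$ be a fitting population supported on $\Psi'$. The law of $\Psi'$ is at most $2p$. By Theorem~\ref{thm:tests}, every fitting $w$ and every $\mu$ satisfy
\[
\E\,\TV(\widehat\cD^\mu_w,\widehat\cD^\mu_{w'})\le6\eps+6Q\beta=12\eps.
\]
This applies to $w_t$ as well, so $\TV(\widehat\cD^\mu_w,\widehat\cD^\mu_{w_t})\le24\eps$. Hence $g_t(\Psi,\mu)\le\overline V(\mu,\bar w_t)+26\eps$ on $G$. Since $e^{\eps g}\le1+\eps g+\eps^2$ for $g\in[0,1]$, this proves \eqref{eq:pot}.

\paragraph{Regret.}
The final weight of $(\Psi^\star,\mu)$ is at most $W_{T+1}$. So \eqref{eq:opt} and \eqref{eq:pot} give, for every $\mu\in\Phi$,
\[
\sum_{k=1}^KV(\mu,w^k)\le n\sum_{t=1}^Tv_t+29\eps K+\frac{n\log|\cH|}{\eps}.
\]
Rounding the true kernel and the population $\frac1K\sum_kw^k$ changes every value by at most $2\eps$. So maximizing over $\Phi$ instead of all general policies loses at most $4\eps K$.

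Let $Y_k$ indicate that episode $k$ visits an unknown tuple. The truncated payoff is at most $R+Y_k$. Hence, given the past and $w^k$, the expectation of $V(\mu^k,w^k)+Y_k$ is at least $\E_{p_t}\overline V(\mu,w^k)-\eps$. By Azuma's inequality, with probability at least $1-\delta/2$,
\[
n\sum_tv_t\le\sum_k\big(V(\mu^k,w^k)+Y_k\big)+\eps K+O\big(\sqrt{K\log(2/\delta)}\big).
\]
The last term is at most $\eps K+O(\log(2/\delta)/\eps)$. Each tuple is visited at most $2n$ times while unknown, so $\sum_kY_k\le2nN$. Altogether, $\Reg(K)\le35\eps K+Q^{O(1)}\log(K/\delta)$. \qed

\subsection{Proof of Corollary~\ref{cor:rand}}

Given a $\Lambda$-randomizing policy, draw its action at every node independently. This gives a population with the same trajectory laws. There are at most $(SBH+1)^\Lambda$ conjunctions of at most $\Lambda$ conditions $\nu_h(s)=b$, counting the empty one. By Carath\'eodory's theorem, some population on at most that many policies from the same support gives every such conjunction the same probability.

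Take a trajectory with positive transition probabilities. If the original policy gives one of its actions probability zero, no policy in the support allows it. Otherwise it has at most $\Lambda$ randomized steps, and allowing it is one of the conjunctions. So the smaller population has the same trajectory law against every learner policy. Apply Theorem~\ref{thm:main} to the union of the $L$ supports. \qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Both games have $n$ rounds of two steps, followed by a last step. In the first step of a round, the learner's action is written into the state. In the second, the opponent chooses between two next states. At the last step the reward is the opponent's action $b\in\{0,1\}$. She plays $0$ wherever her action is not specified below. Draw a password $x\in\{1,\ldots,A\}^n$ uniformly. We bound the regret on average over $x$.

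\paragraph{Part (i).}
In each round the opponent either continues or stops the game by moving to an absorbing state. For $i=0,\ldots,n$, policy $\nu_i$ stops in round $j$ after action $a$ exactly when
\[
(i=j\text{ and }a=x_j)\qquad\text{or}\qquad(i<j\text{ and }a\ne x_j).
\]
If the game was not stopped, $\nu_0$ plays $1$ at the last step.

Fix any action sequence. By induction, the policies that reach round $j$ are $\nu_j,\ldots,\nu_n$ and exactly one $\nu_i$ with $i<j$. So exactly one policy stops in each round and exactly one survives. The survivor is $\nu_0$ if and only if the sequence is $x$. Thus the stopping round is uniform on $\{1,\ldots,n,\infty\}$ whatever the learner does. The only information about $x$ is the last action, which is $1$ exactly when the game survives and the learner played $x$.

Fix the learner's random seed. Before each episode, the sequence she will play if not stopped is then determined. Couple the run with one in which the last action is always $0$. The second run is independent of $x$, and the two agree until her sequence first equals $x$. So in any episode her sequence is $x$ with probability at most $K/A^n\le1/2$. She earns at most $1/(2n+2)$ per episode in expectation, while playing $x$ earns $1/(n+1)$.

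\paragraph{Part (ii).}
Between rounds the state is a bit $y_j$, with $y_0=0$. For $u\in\{0,1\}^n$, put $u_0=0$. Policy $\nu_u$ chooses $y_j=u_j$ if $y_{j-1}=u_{j-1}$ and the learner played $x_j$, and chooses $y_j=1-u_j$ otherwise. At the last step it plays $1$ exactly when $y_n=u_n$.

For uniform $u$, each $y_j$ is a fresh uniform bit whatever the learner does. The reward is $1$ if and only if she played $x$. By the same coupling, she earns at most $1/2$ per episode in expectation, while playing $x$ earns $1$. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

For the lower bound, use Theorem~\ref{thm:lower}(i) with two actions and $n=\lceil\log_22K\rceil$. The assumption on $K$ gives $n+1\le L$ and $2n+1\le H$. Pad the game with duplicate actions, unused states and idle steps.

For the upper bound, let $\eps=C\log^8(SABHL)/\log K$ for a large constant $C$. If $\eps>1/2$, the trivial bound $K$ suffices. Otherwise $\eps\ge1/H$, because $\log K\le H$. So $\lambda$ and $\iota$ are $O(\log(SABHL))$. Theorem~\ref{thm:main} with $\delta=1/K$ then gives expected regret at most $\eps K+2\sqrt K\log K+1=O(\eps K)$. \qed

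\end{document}
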